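\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Model Monotonicity for MAX-CPA Bidders:\\ What Must a Truthful Auction Give Up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

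\begin{document}
\maketitle

\begin{abstract}
A more informative conversion model can lower the revenue of the VCG auction, and it can lower the welfare of the revenue-optimal auction. We determine how much efficiency a platform must give up to exclude both failures. We consider $n$ MAX-CPA (quasi-linear) bidders without budgets, one slot per user, and calibrated models ordered by cluster refinement. Mechanisms may be randomized. They must be truthful in expectation and individually rational, and they may not pay bidders. If refinement may reduce neither revenue nor welfare at any value profile, then the best worst-case approximation to optimal welfare is $\exp(\Theta(\sqrt{\log n}))$. The upper bound comes from an explicit prior-free auction, and the lower bound covers every such mechanism. Each requirement alone is far cheaper: monotone welfare is free, and monotone revenue costs $(\log n)^{1-o(1)}$. If the two metrics may fall by factors whose product is at most $\kappa\le(\ln n)^{0.9}$, the answer is $\exp(\Theta(\sqrt{(\log n)/\kappa}))$.
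\end{abstract}

\section{Introduction}

An advertising platform replaces its prediction models much more often than its auction. It would therefore like an auction under which every increase in predictive information is safe to deploy: the platform should earn no less, and the ads shown should be worth no less.

\citet{badanidiyuru2026} formalized this property as \emph{model monotonicity} and tested the standard formats against it. For target-CPA bidders who have no budgets and bid uniformly, the first-price auction is efficient and monotone in both revenue and welfare. For MAX-CPA bidders, the utility maximizers of classical auction theory, none of the auctions examined there is monotone in both metrics.

\subsection{Motivation and Central Question}

The difficulty appears with two users and two advertisers of value $1$. Suppose each user converts for a different advertiser. If the model pools the users, the advertisers compete and VCG earns $1$. If the model separates them, welfare doubles and VCG earns nothing.

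This example concerns one auction. A platform could add reserves, randomize, withhold impressions, or change its rules with the model. It could even obtain monotonicity by ignoring the model, at the risk of losing a factor $n$ in welfare. We therefore ask: \emph{among all truthful mechanisms whose revenue and welfare are both model-monotone, how efficient is the best one?}

\subsection{Our Contributions}

We work with calibrated models, one slot per user, and no budgets. ``Truthful'' means truthful in expectation, individually rational, and free of payments to bidders. Monotonicity is required at every value profile. We show that the optimal worst-case welfare ratio is
\[
\exp\bigl(\Theta(\sqrt{\log n})\bigr),
\]
which is smaller than every power of $n$ and larger than every power of $\log n$.

\paragraph{A Monotone Auction.} We construct a prior-free randomized mechanism that is exactly monotone in both metrics and attains this ratio (Theorem~\ref{thm:upper}). Its revenue is within the same factor of the optimal welfare without the largest bidder, and hence of VCG revenue.

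\paragraph{A Matching Impossibility.} No truthful mechanism does better, apart from the constant in the exponent (Theorem~\ref{thm:lower}). We assume no anonymity or continuity, and the mechanism need not sell impressions separately.

\paragraph{Approximate Monotonicity.} If revenue and welfare may fall by factors whose product is at most $\kappa\le(\ln n)^{0.9}$, the optimal ratio is $\exp(\Theta(\sqrt{(\log n)/\kappa}))$ (Corollary~\ref{cor:main}). In particular, tolerating constant-factor drops changes only the constant in the exponent.

\paragraph{Key Insights.} The cost comes from imposing the two requirements together, since monotone revenue alone costs only $O(\log n)$. Under a model that pools similar bidders, welfare cannot be obtained without charging for it. Under a model that separates them, revenue cannot be obtained without leaving large information rents. Along a chain of refinements that alternates between the two kinds, these effects multiply.

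\section{Related Work}

\paragraph{Model Monotonicity.} We use the framework of \citet{badanidiyuru2026}, along with that paper's use of convexity and Jensen's inequality to prove monotonicity. Its open problems include incentive-compatible monotone mechanisms, raised there with budgets in mind, and approximate monotonicity. We address both for MAX-CPA bidders, where the difficulty arises without budgets.

\paragraph{Information and Revenue.} That finer information can thin competition is well known \citep{board2009,levin2010,hummel2016}. Work on signaling responds by fixing the auction and choosing what to reveal \citep{emek2014,badanidiyuru2018}. We choose the auction so that every refinement is safe.

\paragraph{Refinement with a Known Prior.} \citet{fu2012} show that more data cannot lower the expected revenue of the optimal auction. The closest work to ours is \citet{sundararajan2013}. They show that a mechanism optimizing a fixed combination of expected revenue and welfare is monotone in that combination. They also show that the welfare of the revenue-optimal auction can fall, and that it does not for i.i.d.\ monotone-hazard-rate values and a restricted class of refinements. Our main results use no prior, allow all refinements, and constrain each metric separately.

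\paragraph{Monotonicity in Bids.} \citet{goel2014} study the welfare cost of requiring that revenue not fall when bidders enter or raise their bids. We measure cost in the same spirit, but hold the bids fixed and vary the information.

\paragraph{Techniques.} We rely on the payment identity of \citet{myerson1981}. Setting the price scale from a random sample \citep{goldberg2006}, handling a dominant bidder by selling the grand bundle \citep{dobzinski2006}, and posting a random price \citep{balcan2008} are standard. The fact that beating a lottery forces payments underlies the work of \citet{hartline2008}. Our hard instances are related by garblings in the sense of \citet{blackwell1953}.

\paragraph{Positioning.} We know of no earlier work on the best welfare ratio under joint model monotonicity for quasi-linear bidders. The new ingredients are the auction of Definition~\ref{def:boosted} with its convexity analysis, and the alternating chain of Section~\ref{sec:counter}.

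\section{Model Definition and Problem Setting}

\subsection{Prediction Models and Refinement}

A \emph{market} consists of advertisers $[n]=\{1,\dots,n\}$ with $n\ge2$, a finite set of users $\cU$, and conversion probabilities $p_i(u)\in[0,1]$. Each user is shown at most one ad. We assume that $\bar p_i=\sum_u p_i(u)$ is positive for every $i$.

\begin{definition}[Models and Refinement]
A \emph{model} $\cM$ is a partition of $\cU$ into clusters. On a cluster $C$ it predicts the average $p_{i,C}$ of $p_i$ over $C$. The \emph{column} of $C$ is the vector $m_C$ with entries $m_C(i)=|C|\,p_{i,C}$. We write $\cM_A\succeq\cM_B$ if each cluster of $\cM_B$ is a union of clusters of $\cM_A$.
\end{definition}

Merging clusters adds their columns.

\subsection{Evaluation Criteria Metrics}

Advertiser $i$ has a private value $v_i\ge0$ per conversion. A \emph{mechanism} maps a model and reported values, measurably, to shares $x_{i,C}\ge0$ with $\sum_i x_{i,C}\le1$ and to expected payments $\pi_i$. The share $x_{i,C}$ is the probability that a user in $C$ sees ad $i$. Advertiser $i$ receives $q_i=\sum_C x_{i,C}m_C(i)$ expected conversions. Put
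\[
\Rev(\cM,v)=\sum_i\pi_i,\qquad
\Wel(\cM,v)=\sum_i v_iq_i,\qquad
\OPT(\cM,v)=\sum_{C\in\cM}\max_i v_im_C(i).
\]

\begin{definition}[Ratio and Slack]
A mechanism has \emph{ratio} $\alpha$ if $\Wel(\cM,v)\ge\OPT(\cM,v)/\alpha$ for all $\cM$ and $v$. It has \emph{slack} $(\kappa_R,\kappa_W)$, where $\kappa_R,\kappa_W\ge1$, if for all $v$ and all $\cM_A\succeq\cM_B$,
\begin{equation}\label{eq:slack}
\Rev(\cM_B,v)\le\kappa_R\Rev(\cM_A,v),\qquad
\Wel(\cM_B,v)\le\kappa_W\Wel(\cM_A,v).
\end{equation}
A metric is \emph{monotone} if its inequality holds with factor $1$.
\end{definition}

\subsection{Central Question}

For a given market, take the infimum of the ratios of truthful mechanisms with $\kappa_R\kappa_W\le\kappa$. Let $\alpha^*(n,\kappa)$ be the supremum of this quantity over markets with $n$ advertisers. Our goal is to determine $\alpha^*(n,\kappa)$, and above all $\alpha^*(n,1)$.

\section{Auction Mechanisms and Bidder Models}

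\subsection{Bidder Model}

A MAX-CPA bidder maximizes $v_iq_i-\pi_i$. A mechanism is \emph{truthful} if payments are nonnegative and, for every model and all reports of the others, reporting $v_i$ maximizes this utility and makes it nonnegative.

\begin{lemma}[\citealp{myerson1981}]\label{lem:myerson}
Fix the model and the other reports. Let a bidder's value range over an interval with left endpoint $l$, and let $u(v)=vq(v)-\pi(v)$. Truthful reporting is optimal on this interval if and only if $q$ is nondecreasing and $u(v)=u(l)+\int_l^vq$. In that case, if $v$ has distribution function $F$ and positive density $f$ on a bounded such interval, then
\[
\E\pi(v)=\E\Bigl[\Bigl(v-\frac{1-F(v)}{f(v)}\Bigr)q(v)\Bigr]-u(l).
\]
\end{lemma}

\subsection{An Auction for One Cluster}

We first seek a truthful single-item auction whose welfare and revenue are both convex in the bid vector $b\in[0,1]^n$.

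\begin{example}[Random Reserve]\label{ex:reserve}
Run a second-price auction with a reserve whose distribution function is $r^\eps$ on $[0,1]$. Let $a=1+\eps$, and let $b_{(1)}\ge b_{(2)}$ be the top two bids. Welfare is $b_{(1)}^a$ and revenue is $(\eps b_{(1)}^a+b_{(2)}^a)/a$. Both are convex when $\eps\ge1$, but then a top bid of $1/n$ is served with probability at most $1/n$. For $\eps<1$, revenue has a concave kink where the top two bids cross.
\end{example}

The next auction keeps $\eps$ small and removes this obstruction.

\begin{definition}[Boosted Auction]\label{def:boosted}
Fix $Z\ge2$ and $\eps\in(0,1/2]$. Let $a=1+\eps$ and $s_0=e^{-10Z}/2$.
\begin{enumerate}
\item Draw a participation rate $s\in[s_0,1/2]$ with density proportional to $s^{-1-a}$.
\item Independently for each $i$, draw $\chi_i\sim\mathrm{Bernoulli}(s)$ and an independent boost $\xi_i\in[1,e^Z]$ with density proportional to $\xi^{-2}$.
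\item Give bidder $i$ the score $Y_i=\chi_i\xi_ib_i^a$. Let $Y_{(1)}\ge Y_{(2)}$ be the top two scores.
\item If $Y_{(1)}>0$, the top scorer $i$ receives the share $e^{-Z}\xi_ib_i^\eps$ and pays $e^{-Z}(\eps Y_{(1)}+Y_{(2)})/a$. Ties are broken by index.
\end{enumerate}
Define $\Phi(b)=e^{-Z}\E Y_{(1)}/a$ and $\Phi_{-i}(b)=\Phi(0,b_{-i})$.
\end{definition}

\subsection{The Full Mechanism}

We use the normalized quantities
\[
V_i=v_i\bar p_i,\qquad \mu_{i,C}=m_C(i)/\bar p_i,\qquad \sigma_C=\sum_i\mu_{i,C}.
\]
Here $V_i$ is the value of the whole inventory, which does not depend on the model. Cluster $C$ is worth $V_i\mu_{i,C}$ to bidder $i$, and $\sum_C\sigma_C=n$. Clusters with $\sigma_C=0$ are ignored. The \emph{bundle auction} sells the whole inventory by a second-price auction on the $V_i$.

\begin{definition}[Full Mechanism]\label{def:full}
For $S\subseteq[n]$, set the cap $h=n\max_{j\in S}V_j$, with $h=0$ if $S$ is empty. Let $V'_j=0$ for $j\in S$ and $V'_j=\min(V_j,h)$ otherwise. When $h>0$, put
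\[
b_C=\Bigl(\frac{V'_j\mu_{j,C}}{h\sigma_C}\Bigr)_{j\in[n]}\in[0,1]^n,
\qquad
\langle f\rangle=h\sum_C\sigma_Cf(b_C).
\]
Define shares and payments $O_S$ as follows.
\begin{enumerate}
\item[(i)] If $h>0$ and no $V_j$ exceeds $h$, run the boosted auction on each cluster $C$ with bids $b_C$, and multiply its payments by $h\sigma_C$.
\item[(ii)] If $h>0$ and only $V_i$ exceeds $h$, then $i$ receives the share $\langle a\Phi\rangle/h$ of every cluster and pays $\langle\eps\Phi+\Phi_{-i}\rangle$ in total. The others receive and pay nothing.
\item[(iii)] Otherwise all shares and payments are zero.
\end{enumerate}
The mechanism outputs $1/2$ times the outcome of the bundle auction plus $1/4$ times the average of $O_S$ over all $S\subseteq[n]$.
\end{definition}

For a single $S$, the share in case (ii) need not be at most $1$. We will show that the final output is always feasible.

\section{Main Results}

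\subsection{Summary of Results}

Table~\ref{tab:summary} collects the bounds. This section gives statements and outlines, and the appendices give complete proofs.

\begin{table}[ht]
\centering
\caption{Best worst-case welfare ratio of a truthful mechanism for $n$ MAX-CPA bidders without budgets. In the last row, the ratio is also taken in expectation over the prior.}
\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Monotone metrics} & \textbf{Ratio} & \textbf{Source}\\
\midrule
Welfare & $1$ (VCG) & \citet{badanidiyuru2026}\\
Revenue & $(\log n)^{1-o(1)}$ & Prop.~\ref{prop:rev}, Cor.~\ref{cor:rev}\\
Both & $\exp(\Theta(\sqrt{\log n}))$ & Cor.~\ref{cor:main}\\
Both, with $\kappa_R\kappa_W\le\kappa\le(\ln n)^{0.9}$ & $\exp(\Theta(\sqrt{(\log n)/\kappa}))$ & Cor.~\ref{cor:main}\\
Both, on average over a known prior & at most $2$ & Prop.~\ref{prop:bayes}\\
\bottomrule
\end{tabular}
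\end{table}

\subsection{Positive Results: Monotonicity Guarantees}

Let $\OPT^-(\cM,v)$ be the optimal welfare after deleting a bidder with the largest $V_i$. It is at least the VCG revenue, because deleting one bidder leaves one of the top two in every cluster.

\begin{theorem}[Joint Monotonicity]\label{thm:upper}
Let $\kappa=1$ or $\kappa\ge2$, and set
\[
Z=\max\bigl\{2,\sqrt{(\ln n)/\kappa}\bigr\},\qquad \eps=\frac1{\kappa Z},\qquad \alpha=290\,\kappa Ze^{13Z}.
\]
In every market, the mechanism of Definition~\ref{def:full} is feasible and truthful, has slack $(\kappa,1)$, and satisfies $\Wel\ge\OPT/\alpha$ and $\Rev\ge\OPT^-/\alpha$. For $\kappa=1$, both metrics are monotone and $\alpha=\exp(O(\sqrt{\log n}))$.
\end{theorem}

\begin{proof}[Proof Sketch]
Let $N_s(b)$ be the expected top score at participation rate $s$, divided by $s$. This function is convex. The density of $s$ makes revenue an exact derivative in $s$, and integration leaves a positive multiple of $N_{s_0}-e^{-10/\kappa}N_{1/2}$. For $\kappa=1$, the boosts ensure that the Hessian of $N_{1/2}$ is at most $e^{10}$ times that of $N_{s_0}$, for any number of bidders. Revenue is therefore convex, as is welfare, and Jensen's inequality applies. Case (ii) extends the auction past the cap while keeping both metrics convex. See Appendix~\ref{app:pos}.
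\end{proof}

Two simpler results show which requirements are responsible for the cost.

\begin{proposition}[Revenue Alone]\label{prop:rev}
Every market has a truthful mechanism with monotone revenue and ratio $O(\log n)$.
\end{proposition}

\begin{proposition}[Known Prior]\label{prop:bayes}
Suppose values are independent, with known continuous positive densities on compact intervals. Some truthful mechanism obtains, under every model, exactly half of the optimal expected revenue and exactly half of the optimal expected welfare. Both expectations are monotone.
\end{proposition}

\subsection{Negative Results: The Cost of Monotonicity}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For every $n$ and $\kappa\ge1$, there is a market with $n$ advertisers in which every truthful mechanism with $\kappa_R\kappa_W\le\kappa$ has ratio at least
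\[
c_0\,\kappa^{-3}\exp\bigl(c_0\sqrt{(\ln n)/\kappa}\bigr).
\]
\end{theorem}

Section~\ref{sec:counter} describes the construction, and Appendix~\ref{app:neg} gives the proof.

\begin{corollary}[The Price of Model Monotonicity]\label{cor:main}
As $n\to\infty$, uniformly over $1\le\kappa\le(\ln n)^{0.9}$,
\[
\alpha^*(n,\kappa)=\exp\bigl(\Theta(\sqrt{(\ln n)/\kappa})\bigr).
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, using the exactly monotone mechanism when $\kappa<2$. In the stated range, $\ln\kappa=o(\sqrt{(\ln n)/\kappa})$.
\end{proof}

\begin{corollary}[Revenue Alone]\label{cor:rev}
For large $n$ there is a market in which every truthful mechanism with ratio $\alpha$ and revenue slack $\kappa_R$ has $\alpha\kappa_R=\Omega(\log n/(\log\log n)^2)$.
\end{corollary}

\begin{proof}
Since $\OPT$ is monotone, ratio $\alpha$ implies welfare slack $\alpha$. Apply Theorem~\ref{thm:lower} with $\kappa=(c_0/5)^2\ln n/(\ln\ln n)^2$. If $\alpha\kappa_R\le\kappa$, then $\alpha\ge c_0\kappa^{-3}(\ln n)^5>\kappa$ for large $n$, a contradiction.
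\end{proof}

\subsection{Discussion}

For uniformly bidding target-CPA bidders without budgets, joint monotonicity costs nothing \citep{badanidiyuru2026}. Such bidders can be charged their whole value, so the two metrics coincide. Quasi-linear bidders keep an information rent, and the model affects how large that rent must be. The lower bound exploits this dependence.

Our bounds are asymptotic and their constants are large. They identify the growth rate of the cost, and they do not give useful numerical estimates for markets of practical size.

\section{Counterexamples}\label{sec:counter}

A single pair of models cannot prove Theorem~\ref{thm:lower} by the route we take, because each comparison gains only a constant factor. We use a long random chain
\[
F_0\succeq P_0\succeq F_1\succeq P_1\succeq\dots\succeq F_T.
\]
Values are drawn from a truncated Pareto distribution of index $1+\eps$. The chain may depend on the values, because \eqref{eq:slack} holds at every profile. We describe the case $\kappa=1$ and omit error terms.

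\paragraph{Separating Models.} In $F_t$, each bidder in an active set has her own cluster. The model reveals only a lower bound on her value, so by Lemma~\ref{lem:myerson} revenue is at most about $\eps$ times welfare.

\paragraph{Pooling Models.} In $P_t$, bidders whose values lie within a factor $K^2$ of one another compete for the same clusters. A lottery among them is nearly worthless. Any other welfare must be accompanied by revenue of at least about a $1/\ln K$ fraction of it.

\paragraph{Key Insight.} Monotonicity links these facts in expectation:
\[
\Wel(F_{t+1})\le\Wel(P_t)\lesssim(\ln K)\Rev(P_t)\le(\ln K)\Rev(F_t)\lesssim(\eps\ln K)\Wel(F_t).
\]
With $\ln K$ and $1/\eps$ both of order $T$, the mechanism's welfare falls by a factor $16$ per round, while our lower bound on the optimum falls by only a factor $8$. The construction needs $\exp(O(T^2))$ bidders. The delicate step is to coarsen $P_t$ so that $F_{t+1}$ retains no record of who was pooled with whom.

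\section{Conclusion}

\paragraph{Summary.} For MAX-CPA bidders without budgets, a truthful randomized auction can make every refinement of a calibrated model safe for both revenue and welfare. The optimal worst-case welfare cost is $\exp(\Theta(\sqrt{\log n}))$.

\paragraph{Implications.} No choice of reserves, boosts, or randomization gives a truthful auction this guarantee together with a constant, or even polylogarithmic, welfare ratio. A platform that wants such a ratio must relax the guarantee. It can, for example, protect one metric only, or protect both on average over a known distribution of values.

\section*{Impact Statement}
This work is theoretical. Its guarantees concern total revenue and total advertiser value. They do not imply that each advertiser gains from a finer model, and they do not account for the privacy cost of finer targeting.

\begin{thebibliography}{99}

\bibitem[Badanidiyuru(2026)]{badanidiyuru2026}
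A.~Badanidiyuru. Model monotonicity in autobidding auctions: When do better predictions lead to better outcomes? \emph{ICML}, 2026. arXiv:2605.31036.

\bibitem[Badanidiyuru et~al.(2018)]{badanidiyuru2018}
A.~Badanidiyuru, K.~Bhawalkar, and H.~Xu. Targeting and signaling in ad auctions. \emph{SODA}, 2018.

\bibitem[Balcan et~al.(2008)]{balcan2008}
M.-F.~Balcan, A.~Blum, and Y.~Mansour. Item pricing for revenue maximization. \emph{EC}, 2008.

\bibitem[Blackwell(1953)]{blackwell1953}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2), 1953.

\bibitem[Board(2009)]{board2009}
S.~Board. Revealing information in auctions: The allocation effect. \emph{Economic Theory}, 38(1), 2009.

\bibitem[Dobzinski et~al.(2006)]{dobzinski2006}
S.~Dobzinski, N.~Nisan, and M.~Schapira. Truthful randomized mechanisms for combinatorial auctions. \emph{STOC}, 2006.

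\bibitem[Emek et~al.(2014)]{emek2014}
Y.~Emek, M.~Feldman, I.~Gamzu, R.~Paes Leme, and M.~Tennenholtz. Signaling schemes for revenue maximization. \emph{ACM Transactions on Economics and Computation}, 2(2), 2014.

\bibitem[Fu et~al.(2012)]{fu2012}
H.~Fu, P.~Jordan, M.~Mahdian, U.~Nadav, I.~Talgam-Cohen, and S.~Vassilvitskii. Ad auctions with data. \emph{SAGT}, 2012.

\bibitem[Goel and Khani(2014)]{goel2014}
G.~Goel and M.~R.~Khani. Revenue monotone mechanisms for online advertising. \emph{WWW}, 2014.

\bibitem[Goldberg et~al.(2006)]{goldberg2006}
A.~Goldberg, J.~Hartline, A.~Karlin, M.~Saks, and A.~Wright. Competitive auctions. \emph{Games and Economic Behavior}, 55(2), 2006.

\bibitem[Hartline and Roughgarden(2008)]{hartline2008}
J.~Hartline and T.~Roughgarden. Optimal mechanism design and money burning. \emph{STOC}, 2008.

\bibitem[Hummel and McAfee(2016)]{hummel2016}
P.~Hummel and R.~P.~McAfee. When does improved targeting increase revenue? \emph{ACM Transactions on Economics and Computation}, 5(1), 2016.

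\bibitem[Levin and Milgrom(2010)]{levin2010}
J.~Levin and P.~Milgrom. Online advertising: Heterogeneity and conflation in market design. \emph{American Economic Review}, 100(2), 2010.

\bibitem[Myerson(1981)]{myerson1981}
R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem[Sundararajan and Talgam-Cohen(2013)]{sundararajan2013}
M.~Sundararajan and I.~Talgam-Cohen. Refine predictions ad infinitum? arXiv:1302.6700, 2013.

\end{thebibliography}

\appendix

\section{Proofs of Main Positive Results}\label{app:pos}

\subsection{Revenue and Welfare of the Boosted Auction}

For a fixed participation rate $s$, let $M_s(b)=\E\max_i\chi_i\xi_ib_i^a$ and $N_s=M_s/s$. These functions are convex, being averages of maxima of convex functions. The same holds for $\Phi$ and $\Phi_{-i}$.

\begin{lemma}\label{lem:base}
The boosted auction is truthful for values in $[0,1]$, and bidder $i$ has expected utility $\Phi-\Phi_{-i}$. Its expected welfare is $a\Phi$. Its expected revenue $R$ satisfies $R\ge\eps\Phi$ and
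\begin{equation}\label{eq:telescope}
R=\gamma\bigl(N_{s_0}-e^{-10Z\eps}N_{1/2}\bigr),
\end{equation}
where $\gamma>0$ does not depend on $b$. Moreover, $N_{1/2}\le N_{s_0}$ and $\Phi(b)\ge\frac13e^{-11Z}\max_ib_i^a$.
\end{lemma}

\begin{proof}
Fix the random draws. The share of bidder $i$ is at most $1$ and is nondecreasing in $b_i$. If she wins, its integral from $0$ to $b_i$ is $e^{-Z}(Y_{(1)}-Y_{(2)})/a$. This equals her value $e^{-Z}Y_{(1)}$ minus her payment. Lemma~\ref{lem:myerson} gives truthfulness. The formulas for utility and welfare and the bound $R\ge\eps\Phi$ follow by taking expectations.

The derivative $\partial_sM_s$ is the sum over $i$ of the expected change in the maximum when $\chi_i$ goes from $0$ to $1$. Multiplying by $s=\Pr(\chi_i=1)$ gives
\[
s\,\partial_sM_s=\sum_i\E\bigl[Y_{(1)}-\max_{j\ne i}Y_j\bigr]=\E[Y_{(1)}-Y_{(2)}].
\]
This is at most $M_s$, so $N_s$ is nonincreasing in $s$. It also shows that revenue at rate $s$ is $e^{-Z}(aM_s-s\,\partial_sM_s)/a$. Now
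\[
s^{-1-a}(aM_s-s\,\partial_sM_s)=-\partial_s(s^{-\eps}N_s).
\]
Integrating over $[s_0,1/2]$ gives \eqref{eq:telescope}, since $(2s_0)^\eps=e^{-10Z\eps}$. Finally, the highest bidder participates with probability at least $s_0$ and has boost at least $1$. Since $a\le3/2$, the bound on $\Phi$ follows.
\end{proof}

\subsection{Convexity of Revenue}

\begin{lemma}[Hessian Comparison]\label{lem:hessian}
Let $Z\ge2$, $\eps=1/Z$, and $0<s\le e^{-4Z}$. For every $n$, the function $e^{10}N_s-N_{1/2}$ is convex on $\R^n_{\ge0}$.
\end{lemma}

\begin{proof}
By continuity it suffices to work at points $b$ with positive coordinates. Fix such a point and a vector $d\in\R^n$. For $0<r\le1/2$, write $N_r''$ for the second derivative of $N_r$ along $b_i(\tau)=b_i(1+\tau d_i)$ at $\tau=0$.

\emph{Step 1: a formula for the second derivative.}
Let $y_i=b_i^a$, $I_i=[y_i,e^Zy_i]$, and $\zeta=(1-e^{-Z})^{-1}\in[1,2]$. The tail $G_i(t)=\Pr(\xi_iy_i>t)$ equals $1$ below $I_i$, equals $\zeta(y_i/t-e^{-Z})$ on $I_i$, and equals $0$ above $I_i$. Define
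\[
\Lambda(t)=\sum_iG_i(t),\qquad P_r(t)=\prod_i(1-rG_i(t)),\qquad A(t)=\{i:t\in I_i\},
\]
\[
Q(t)=\min_{\delta\in\R}\sum_{i\in A(t)}y_i(d_i-\delta)^2 .
\]
The function $\Lambda$ is continuous and nonincreasing. Except at finitely many points, $|\Lambda'(t)|=\zeta t^{-2}\sum_{i\in A(t)}y_i$. Since $r\le1/2$,
\begin{equation}\label{eq:P}
e^{-2r\Lambda}\le P_r\le e^{-r\Lambda}.
\end{equation}

Regard $M_r=\int_0^\infty(1-P_r)\,dt$ as a function of $y$. Differentiating gives
\[
\frac{\partial M_r}{\partial y_i}=r\zeta\int_{I_i}\prod_{l\ne i}(1-rG_l)\,\frac{dt}t,
\]
and, for $j\ne i$,
\[
c_{ij}:=-y_iy_j\frac{\partial^2M_r}{\partial y_i\partial y_j}
=r^2\zeta^2y_iy_j\int_{I_i\cap I_j}\prod_{l\ne i,j}(1-rG_l)\,\frac{dt}{t^2}.
\]
To justify the second differentiation, substitute $t=\xi y_i$ in the first integral. The integrand is then locally Lipschitz in $y$, and at each $y$ it is continuously differentiable for all but finitely many $\xi$. By dominated convergence, $M_r$ is twice continuously differentiable.

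Since $M_r$ is homogeneous of degree one in $y$, we have $y_i^2\,\partial^2M_r/\partial y_i^2=\sum_{j\ne i}c_{ij}$. The chain rule for $y_i(\tau)=y_i(1+\tau d_i)^a$ now yields
\[
rN_r''=a\eps\sum_iy_i\frac{\partial M_r}{\partial y_i}d_i^2+a^2\sum_{i<j}c_{ij}(d_i-d_j)^2 .
\]
The sum of $y_iy_j(d_i-d_j)^2$ over pairs $i<j$ in $A(t)$ equals $Q(t)\sum_{i\in A(t)}y_i$. Each factor $1-rG_l$ lies in $[1/2,1]$, and $4a^2\zeta\le18$. Therefore
\begin{equation}\label{eq:H}
\cH_r\le N_r''\le18\,\cH_r,\qquad
\cH_r:=\eps\sum_iy_id_i^2\int_{I_i}P_r\,\frac{dt}t+r\int_0^\infty QP_r|\Lambda'|\,dt .
\end{equation}

\emph{Step 2: a pointwise bound.} We claim that
\begin{equation}\label{eq:Q}
Q(t)\le132e^2\,\cH_s\qquad\text{whenever }\Lambda(t)<s^{-1/2}.
\end{equation}
Fix such a $t$. Put $t_-=te^{-Z/2}$ and $D_i=\int_{I_i}P_s(z)\,dz/z$. By \eqref{eq:H}, $\sum_iy_iD_id_i^2\le Z\cH_s$. By \eqref{eq:P}, $P_s\ge e^{-2}$ wherever $\Lambda\le1/s$.

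Suppose first that $\Lambda(t_-)\le1/s$. For $i\in A(t)$, the interval $I_i$ either lies in $[t_-,\infty)$ or contains $[t_-,t]$. Thus $D_i\ge e^{-2}Z/2$, and $Q(t)\le\sum_{i\in A(t)}y_id_i^2\le2e^2\cH_s$.

Suppose instead that $\Lambda(t_-)>1/s$. The interval $J=\{z:1/(2s)\le\Lambda(z)\le1/s\}$ lies in $(t_-,t)$, and $s\int_JP_s|\Lambda'|\ge e^{-2}/2$. Hence some $t'\in J$ satisfies
\[
Q(t')\le2e^2\cH_s.
\]
Let $\delta$ attain the minimum in $Q(t')$. Call $i$ \emph{high} if $y_i>t'$. A member of $A(t)$ that is not high belongs to $A(t')$. Writing $B$ for the set of high members of $A(t)$, we obtain
\begin{equation}\label{eq:split}
Q(t)\le Q(t')+2\sum_{i\in B}y_id_i^2+2\delta^2\sum_{i\in B}y_i .
\end{equation}
Every high bidder has $D_i\ge e^{-2}Z$, so the middle term is at most $2e^2\cH_s$.

It remains to bound the last term. A high bidder with $y_i\le t$ has $y_i/t>e^{-Z/2}$, and therefore $G_i(t)\ge y_i/(2t)\ge e^{-Z/2}/2$. A high bidder with $y_i>t$ has $G_i(t)=1$. Since $\Lambda(t)<s^{-1/2}$, this gives
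\begin{equation}\label{eq:high}
\sum_{i\in B}y_i\le2ts^{-1/2},\qquad
\#\{\text{high bidders}\}\le2e^{Z/2}s^{-1/2}\le\frac1{4s}.
\end{equation}
The last inequality uses $e^{Z/2}\sqrt s\le e^{-3}$. As $\Lambda(t')\ge1/(2s)$, it follows that $\sum_{i\in A(t')}G_i(t')\ge1/(4s)$.

For $i\in A(t')$ we have both $t'G_i(t')\le y_i$ and
\[
t'G_i(t')=\zeta y_i\int_{t'}^{e^Zy_i}\frac{t'\,dz}{z^2}\le2y_i\int_{t'}^{e^Zy_i}\frac{dz}z\le2e^2y_iD_i .
\]
Multiply $\delta^2\le2(d_i-\delta)^2+2d_i^2$ by $t'G_i(t')$ and sum over $A(t')$. This gives
\[
\frac{t'\delta^2}{4s}\le2Q(t')+4e^2Z\cH_s\le8e^2Z\cH_s .
\]
Together with \eqref{eq:high} and $t/t'\le e^{Z/2}$, we conclude that
\[
\delta^2\sum_{i\in B}y_i\le64e^2Ze^{Z/2}\sqrt s\,\cH_s\le64e^2\cH_s .
\]
Substituting into \eqref{eq:split} proves \eqref{eq:Q}.

\emph{Step 3: comparison.} Since $P_{1/2}\le P_s$, the first term of $\cH_{1/2}$ is at most $\cH_s$. Split its second term into two regions. Where $\Lambda\ge s^{-1/2}$, the inequality $e^{-x}\le2/x^2$ and \eqref{eq:P} give
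\[
P_{1/2}\le e^{-\Lambda/4}e^{-\Lambda/4}\le32\Lambda^{-2}e^{-2s\Lambda}\le32sP_s .
\]
This region contributes at most $16\cH_s$. The other region contributes at most $132e^2\cH_s$, by \eqref{eq:Q} and $\frac12\int e^{-\Lambda/2}|\Lambda'|\,dt\le1$. Hence $\cH_{1/2}\le1000\,\cH_s$. By \eqref{eq:H}, $N_{1/2}''\le18000\,N_s''\le e^{10}N_s''$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Feasibility.} Let $X_S$ count the bidders with $V_j>\max_{l\in S}V_l$, reading an empty maximum as $0$. For uniform $S$, the event $X_S\ge j$ requires the top $j$ bidders to lie outside $S$. Thus $\E X_S\le\sum_{j\ge1}2^{-j}=1$.

The quantity $\langle a\Phi\rangle$ is the welfare of a feasible allocation at values $V'$, so it is at most $\sum_jV'_j\le h(X_S+1)$. In every case, $O_S$ therefore allocates a total share of at most $X_S+1$ of each cluster. The mechanism allocates at most $\frac12+\frac14\cdot2=1$.

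\paragraph{Truthfulness.} The bundle auction is truthful, and truthfulness is preserved under nonnegative combinations with fixed weights. So fix $S$. A bidder in $S$ receives and pays nothing. A bidder $i\notin S$ cannot affect $h$. If $h=0$ or another bidder exceeds $h$, she receives and pays nothing at every report.

In the remaining case, Lemma~\ref{lem:base} shows that the conditions of Lemma~\ref{lem:myerson} hold for $V_i\in[0,h]$. Evaluate all brackets at $V_i=h$. There her utility is $\langle\Phi-\Phi_{-i}\rangle$. Her normalized allocation $\sum_Cx_{i,C}\mu_{i,C}$ is at most $\langle a\Phi\rangle/h$, because her value is at most total welfare. For $V_i>h$, her normalized allocation is exactly $\langle a\Phi\rangle/h$, and her utility is
\[
\langle\Phi-\Phi_{-i}\rangle+(V_i-h)\langle a\Phi\rangle/h .
\]
The conditions of Lemma~\ref{lem:myerson} thus hold on $[0,\infty)$. All payments and truthful utilities are nonnegative.

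\paragraph{Monotonicity.} The revenue and welfare of the bundle auction do not depend on the model. For fixed $S$ and $v$, neither do $h$, $V'$, or the case that applies. Both $\sigma_C$ and $\sigma_Cb_C$ add when clusters merge. By Jensen's inequality, $\langle f\rangle$ is monotone under refinement for every convex $f$.

Welfare is $\langle a\Phi\rangle$ in case (i) and $V_i\langle a\Phi\rangle/h$ in case (ii). Revenue in case (ii) is $\langle\eps\Phi+\Phi_{-i}\rangle$. All three are monotone.

Revenue in case (i) is $\langle R\rangle$. If $\kappa=1$, then $R$ is convex by \eqref{eq:telescope} and Lemma~\ref{lem:hessian}. If $\kappa\ge2$, then $1-e^{-10/\kappa}\ge1/\kappa$, so Lemma~\ref{lem:base} gives $\gamma N_{s_0}/\kappa\le R\le\gamma N_{s_0}$. Since $N_{s_0}$ is convex, refinement lowers $\langle R\rangle$ by a factor of at most $\kappa$.

\paragraph{Approximation.} Number the bidders so that $V_1\ge V_2\ge\cdots$, with bidder $1$ the one deleted in $\OPT^-$. The bundle auction gives $\Wel\ge V_1/2$ and $\Rev\ge V_2/2$. This settles the case $V_2=0$, so assume $V_2>0$. Define
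\[
U=\sum_C\max_{i\ge3}V_i\mu_{i,C},\qquad U_S=\sum_C\max_{i\ge3,\ i\notin S}V_i\mu_{i,C}.
\]
Then $\OPT^-\le V_2+U$.

Condition on $1\notin S$ and $2\in S$, an event of probability $1/4$. Then $h=nV_2$, only bidder $1$ can exceed $h$, and $\E U_S\ge U/2$. Case (i) or (ii) applies, so the revenue of $O_S$ is at least $\eps\langle\Phi\rangle$. By Lemma~\ref{lem:base} and Jensen's inequality with weights $\sigma_C/n$,
\[
\langle\Phi\rangle\ge\frac{e^{-11Z}}3\,hn\Bigl(\frac{U_S}{hn}\Bigr)^a
=\frac{e^{-11Z}\,U_S^a}{3(n^2V_2)^\eps}.
\]
Our parameters satisfy $n^\eps\le e^Z$. If $U\ge V_2$, then $\E U_S^a\ge(U/2)^a\ge UV_2^\eps/3$, and hence $\Rev\ge\eps e^{-13Z}U/144$. If $U<V_2$, use $\Rev\ge V_2/2$. In both cases,
\[
\Rev\ge\eps e^{-13Z}\,\OPT^-/288 .
\]
Since $\Wel\ge\Rev$, we get $\OPT\le V_1+\OPT^-\le(2+288e^{13Z}/\eps)\Wel\le\alpha\Wel$. \qed

\subsection{Proof of Proposition~\ref{prop:rev}}

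With probability $1/2$, run the bundle auction. Otherwise draw a uniform $S\subseteq[n]$ and a uniform $j\in\{0,\dots,J\}$, where $J=\lceil\log_2n\rceil$. Set $r=2^{-j}\max_{l\in S}V_l$ and admit the bidders $i\notin S$ with $V_i\ge r$. Each cluster goes to the admitted bidder with the largest $\mu_{i,C}$, with ties broken by index, at price $r\mu_{i,C}$.

A bidder's report affects her outcome only through her admission, so the mechanism is truthful. For fixed draws, revenue is $r\sum_C\max_{i\text{ admitted}}\mu_{i,C}$, which is monotone.

Use the notation of the previous proof, and condition on $1\notin S$ and $2\in S$. Bidders with $V_i<V_2/n$ contribute at most $V_2$ to $U_S$. For any other $i\ge3$, some $j$ gives $V_i/2\le r\le V_i$. The revenue averaged over $j$ is therefore at least $(U_S-V_2)/(2J+2)$. It follows that $\Wel\ge(U/2-V_2)/(16(J+1))$. Together with $\Wel\ge V_1/2$ and $\OPT\le2V_1+U$, this gives ratio $O(\log n)$. \qed

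\subsection{Proof of Proposition~\ref{prop:bayes}}

Fix a model, and let $R^*$ and $W^*$ be the optimal expected revenue and welfare. Write the expected revenue--welfare pair of VCG as $(\rho R^*,W^*)$ and that of Myerson's auction as $(R^*,\omega W^*)$, with $\rho,\omega\in[0,1]$. If $\rho\omega<1$, run these two auctions with respective probabilities
\[
\frac{1-\omega}{2(1-\rho\omega)}\qquad\text{and}\qquad\frac{1-\rho}{2(1-\rho\omega)},
\]
and otherwise sell nothing. The probabilities sum to at most $1$ because $2\rho\omega\le\rho+\omega$. If $\rho=\omega=1$, run VCG with probability $1/2$. The resulting pair is $(R^*/2,W^*/2)$. Both $R^*$ and $W^*$ are monotone, since a finer model can imitate any auction for a coarser one. \qed

\section{Counterexample Details}\label{app:neg}

This appendix proves Theorem~\ref{thm:lower}. Its notation is independent of Appendix~\ref{app:pos}. We write $e_i$ for a unit vector, $\one_S$ for the indicator vector of $S$, and $\one=\one_{[n]}$.

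\subsection{From Lists of Columns to Partitions}

Fix a positive integer $\Theta$. A \emph{list} is a finite indexed family of nonnegative rational vectors in $\R^n$, called columns, with sum at most $\Theta\one$. We always append one \emph{leftover} column that makes the sum exactly $\Theta\one$. A \emph{rule} for a list maps values to shares of its columns and to payments. Truthfulness, revenue, welfare, and ratio are defined as for a model.

Write $F\to F'$ if the non-leftover columns of $F'$ are nonnegative rational combinations of columns of $F$, with each column of $F$ used with total weight at most $1$. Sending all unused weight to the leftover column of $F'$ makes each total weight exactly $1$.

\begin{lemma}[Realization]\label{lem:realize}
Let $\cL_0,\dots,\cL_J$ be finite sets of lists. There is a market with the following property. Every truthful mechanism with ratio $\alpha$ and slack $(\kappa_R,\kappa_W)$ induces, for each $j$ and each $F\in\cL_j$, a truthful rule for $F$ with ratio $\alpha$. Whenever $F\in\cL_j$, $F'\in\cL_{j+1}$, and $F\to F'$, these rules satisfy, for all $v$,
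\[
\Rev(F',v)\le\kappa_R\Rev(F,v),\qquad \Wel(F',v)\le\kappa_W\Wel(F,v).
\]
\end{lemma}

\begin{proof}
For each such pair, fix rational weights $\theta_{m,m'}\ge0$ with $m'=\sum_m\theta_{m,m'}m$ and $\sum_{m'}\theta_{m,m'}=1$. Let $D$ be a common denominator of all weights and all column entries. The market has $D^{J+1}\Theta$ users of each type $i\in[n]$. A user of type $i$ converts surely for advertiser $i$ and never for the others.

A partition \emph{represents} $F\in\cL_j$ if it consists of $D^{J-j}$ clusters for each nonzero column $m$, each containing $D^{j+1}m(i)$ users of type $i$. Label these clusters by their column and copy number. To define the rule for $F$, average the mechanism over all labeled partitions representing $F$. Take the share of $m$ to be the average share of its copies, and divide payments by $D^{J+1}$. Conversions and optimal welfare are divided by the same factor, so truthfulness and the ratio are preserved.

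Suppose $F\to F'$, and take a partition representing $F$. Form each of the $D^{J-j-1}$ clusters for $m'$ by merging $D\theta_{m,m'}$ copies of each $m$. This uses every cluster once and produces a partition representing $F'$. Now apply one uniformly random type-preserving permutation of the users to both partitions. They remain nested, and each becomes uniform among the labeled partitions representing its list. Averaging \eqref{eq:slack} proves the claim.
\end{proof}

\subsection{Two Single-Bidder Inequalities}

\begin{lemma}\label{lem:single}
Let $a=1+\eps>1$, and let $v$ have density proportional to $v^{-1-a}$ on $[l,h)$, where $0<l<h<\infty$. Every truthful pair $(q,\pi)$ satisfies
\begin{align}
\E\pi(v)&\le\E\Bigl[\frac{\eps+(v/h)^a}{a}\,vq(v)\Bigr],\label{eq:rent}\\
\E[vq(v)]&\le\bigl(1+\ln(h/l)\bigr)\,\E[\pi(v)+l\,q(v)].\label{eq:burn}
\end{align}
\end{lemma}

\begin{proof}
The inverse hazard rate is $(v/a)(1-(v/h)^a)$, and $u(l)\ge0$. So \eqref{eq:rent} follows from Lemma~\ref{lem:myerson}.

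Nonnegative payments give $u(l)\le lq(l)\le lq(v)$. Hence $\pi(v)+lq(v)\ge vq(v)-\int_l^vq$. This lower bound and $vq(v)$ are both linear in $q$. Almost everywhere, $q$ is a nonnegative mixture of steps $\one[v\ge r]$ with $r\in[l,h)$, so it suffices to treat one step. For a step, the lower bound equals $r\one[v\ge r]$. Moreover,
\[
\E[v\mid v\ge r]=r+\int_r^h\Pr(v\ge z\mid v\ge r)\,dz\le r+\int_r^h\frac rz\,dz\le r\bigl(1+\ln(h/l)\bigr).
\]
This proves \eqref{eq:burn}.
\end{proof}

\subsection{The Chain of Models}

\paragraph{Parameters.} Let $T=\lfloor\sqrt{(\log_2n)/(10^5\kappa)}\rfloor$. If $T=0$, the theorem follows from $\alpha\ge1$ once $c_0$ is small enough. Otherwise set
\[
k=16^T,\quad K=k^4,\quad L=\lceil768\kappa T\rceil,\quad H=K^L,\quad \eps=1/L,\quad a=1+\eps,
\]
\[
\Gamma=1+2\ln K,\qquad \Theta=H^4,\qquad \Delta=L^2n/k .
\]
We will prove
\begin{equation}\label{eq:goal}
\alpha\ge\frac{2^T}{2L^3}.
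\end{equation}
Since $L\le769\kappa T$, this implies the theorem. It is trivial when $L>k$, so assume $L\le k$. Note that $H^6=2^{96TL}\le n$. Also $\Gamma\le24T$, so $32\kappa\Gamma\le L$.

\paragraph{Values and Groups.} Draw the $v_i$ independently with density proportional to $v^{-1-a}$ on $[1,H)$. For $r\ge1$,
\begin{equation}\label{eq:tails}
\Pr(v_i\ge r)\le r^{-a},\qquad \E v_i\le L+1,\qquad \E\bigl[v_i\one[v_i\ge r]\bigr]\le4Lr^{-\eps}.
\end{equation}
For $1\le r\le H/2$ we also have $\Pr(v_i\ge r)\ge r^{-a}/2$.

Let $\ell_i=\lfloor\log_Kv_i\rfloor$, and give each bidder independent fair bits $\beta_{i,0},\dots,\beta_{i,T-1}$. Define the active sets and the groups by
\begin{align*}
A_t&=\{i:\ell_i\ge t,\ \beta_{i,0}=\dots=\beta_{i,t-1}=1\} &&(0\le t\le T),\\
G_{t,c}&=\{i\in A_t:\ell_i-\beta_{i,t}=c\} &&(0\le t<T,\ t\le c<L).
\end{align*}
For fixed $t$, the groups are disjoint and their union contains $A_{t+1}$. Membership depends only on a bidder's own value and bits. Consequently:
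\begin{itemize}
\item Given $A_t$, the values are independent. Each member of $A_t$ has density proportional to $v^{-1-a}$ on $[K^t,H)$.
\item Given $(G_{t,c})_c$, the values are independent. Each member of $G_{t,c}$ has density proportional to $v^{-1-a}$ on $[K^c,\min(K^{c+2},H))$. Indeed, every value in this interval leads to membership with the same probability $2^{-t-1}$.
\end{itemize}

\paragraph{The Lists.} For $0\le c<L$ and $0\le t\le T$, put
\[
\lambda_c=\frac1{\lceil nK^{-ac}/k\rceil},\qquad \eta_t=\frac{K^tH^2}n,\qquad f_{t,i}=2^{-t}(e_i+\eta_t\one).
\]
Then $\lambda_c\le kK^{ac}/n\le\eta_0<1$. The \emph{main} columns of the two lists at stage $t$ are as follows.
\begin{itemize}
\item The separating list $F_t$ has the column $f_{t,i}$ for each $i\in A_t$.
\item The pooling list $P_t$ has, for each $c$ and each nonempty $S\subseteq G_{t,c}$, the column
\[
\lambda_c^{|S|-1}(1-\lambda_c)^{|G_{t,c}|-|S|}\sum_{i\in S}f_{t,i}.
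\]
\end{itemize}
Both lists also contain a \emph{patch} column $\frac{T-t}ke_i$ for every $i\in[n]$ and a \emph{reservoir} column $(T-t)n\eta_T\one$. These will be used to erase the record of the groups.

Since $n\eta_T\le H^3$, the columns of each list sum to at most $(2+(T+1)H^3)\one\le\Theta\one$. The list $F_t$ depends only on $A_t$, and $P_t$ depends only on $(G_{t,c})_c$.

\begin{lemma}[Coarsening]\label{lem:chain}
For each $t<T$, we always have $F_t\to P_t$. With probability at least $1-2/k$, we also have $P_t\to F_{t+1}$.
\end{lemma}

\begin{proof}
For $i\in G_{t,c}$, the coefficients of the sets $S\ni i$ sum to $1$. This proves $F_t\to P_t$.

Members of $G_{t,c}$ have $\ell_i\ge c$, and those that also lie in $A_{t+1}$ have $\ell_i=c+1$. By \eqref{eq:tails},
\[
\E\sum_c\lambda_c|G_{t,c}\cap A_{t+1}|\le\frac L{k^3},\qquad \E\sum_c\lambda_c|G_{t,c}|\le Lk .
\]
By Markov's inequality and $L\le k$, with probability at least $1-2/k$ we have
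\begin{equation}\label{eq:good}
\sum_c\lambda_c|G_{t,c}\cap A_{t+1}|\le\frac1k,\qquad \sum_c\lambda_c|G_{t,c}|\le k^3 .
\end{equation}

Assume \eqref{eq:good}, and let $i\in A_{t+1}\cap G_{t,c}$. Write $B=G_{t,c}\cap A_{t+1}$, $D=G_{t,c}\setminus B$, and $\lambda=\lambda_c$. The columns of this group with $S\cap B=\{i\}$ sum to
\[
(1-\lambda)^{|B|-1}\Bigl(f_{t,i}+\lambda\sum_{j\in D}f_{t,j}\Bigr).
\]
Different bidders $i$ use disjoint sets of columns here. The leading coefficient is at least $1-\lambda|B|\ge1/2$. Scaling it down to $1/2$ gives
\[
2^{-t-1}\bigl(e_i+\lambda\one_D+\eta_t(1+\lambda|D|)\one\bigr).
\]
Add $2^{-t-1}\lambda(\one-\one_D)$ from the patch columns. By \eqref{eq:good}, the total taken over all $i$ is at most $1/k$ in each coordinate. The result is $2^{-t-1}(e_i+\eta'\one)$, where
\[
\eta'=\lambda+\eta_t(1+\lambda|D|)\le(2+k^3)\eta_t\le\eta_{t+1}.
\]
Finally, raise $\eta'$ to $\eta_{t+1}$ using the reservoir, which takes at most $n\eta_T\one$ in total. We have formed $f_{t+1,i}$ for every $i\in A_{t+1}$. Enough remains of the patch and reservoir columns to form those of $F_{t+1}$, and all weights used are rational.
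\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Apply Lemma~\ref{lem:realize}, taking $\cL_{2t}$ to be the set of all possible lists $F_t$ and $\cL_{2t+1}$ the set of all possible lists $P_t$. The resulting market depends only on $n$ and $\kappa$. Fix a truthful mechanism for it with ratio $\alpha$ and $\kappa_R\kappa_W\le\kappa$, and use the induced rules. Expectations below are over the values and bits. Let
\[
w_t=\E\,\Wel(F_t,v).
\]

\paragraph{Step 1: Auxiliary columns are worth little.} Each main column is built from vectors $f_{t,i}=2^{-t}e_i+2^{-t}\eta_t\one$. In any allocation for $F_t$ or $P_t$, write $q_i=q_i^\circ+r_i$, where $q_i^\circ$ comes from the terms $2^{-t}e_i$ of the main columns.

The remaining conversions $r_i$ have three sources: the patch columns, multiples of $\one$ that sum to at most $\Theta\one$, and the leftover column, which is at most $\Theta\one$. Hence
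\begin{equation}\label{eq:rho}
\sum_iv_ir_i\le\rho(v):=\frac Tk\sum_iv_i+2H\Theta,\qquad \E\rho\le2\Delta .
\end{equation}
The last bound uses $T(L+1)\le L^2$ and $2H^5\le n/k$.

In $F_t$ we have $q_i^\circ\le\one[i\in A_t]$. In $P_t$ we have $q_i^\circ=0$ outside the groups. We also have $\sum_{i\in G_{t,c}}q_i^\circ\le1/\lambda_c$, because the coefficients of that group's columns sum to at most $1/\lambda_c$.

\paragraph{Step 2: Separating lists yield little revenue.} Condition on $A_t$, which fixes the rule. For $i\in A_t$, condition further on $v_{-i}$ and apply \eqref{eq:rent} with $h=H$. The coefficient there is at most $\eps+1/K\le2\eps$ when $v_i<H/K$, and it is always at most $1$. For $i\notin A_t$, individual rationality gives $\pi_i\le v_ir_i$. Therefore
\begin{equation}\label{eq:F}
\E\,\Rev(F_t,v)\le2\eps w_t+n\,\E\bigl[v_1\one[v_1\ge H/K]\bigr]+\E\rho\le2\eps w_t+3\Delta .
\end{equation}
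The last step uses \eqref{eq:tails} and $(H/K)^{-\eps}\le K^{-1/2}=k^{-2}$.

\paragraph{Step 3: Pooling lists force revenue.} Condition on $(G_{t,c})_c$, which fixes the rule. For $i\in G_{t,c}$, condition further on $v_{-i}$ and apply \eqref{eq:burn} with $l=K^c$ and $h/l\le K^2$. Note that $K^cq_i\le K^cq_i^\circ+v_ir_i$. A bidder outside the groups contributes only $v_ir_i$ to welfare. Finally,
\[
\sum_c\frac{K^c}{\lambda_c}\le\sum_c\Bigl(\frac{nK^{-\eps c}}k+K^c\Bigr)\le\frac{Ln}k+H\le\Delta .
\]
Summing over bidders and using \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:Pool}
\E\,\Wel(P_t,v)\le\Gamma\bigl(\E\,\Rev(P_t,v)+3\Delta\bigr).
\end{equation}

\paragraph{Step 4: The recurrence.} Let $\mathcal B$ be the event that $P_t\to F_{t+1}$ fails. By Lemma~\ref{lem:chain}, $\Pr(\mathcal B)\le2/k$. We have $\Wel(F_{t+1},v)\le\sum_iv_i+\rho$, and $\sum_iv_i$ has standard deviation at most $H\sqrt n\le n/k$. Thus
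\[
\E[\Wel(F_{t+1},v)\one_{\mathcal B}]\le\frac{2(L+1)n}k+H\sqrt n+2\Delta\le3\Delta .
\]
Outside $\mathcal B$, we have $\Wel(F_{t+1},v)\le\kappa_W\Wel(P_t,v)$. We always have $\Rev(P_t,v)\le\kappa_R\Rev(F_t,v)$. Combining these with \eqref{eq:F}, \eqref{eq:Pool}, and $32\kappa\Gamma\le L$ gives
\[
w_{t+1}\le\kappa_W\Gamma\bigl(\kappa_R(2\eps w_t+3\Delta)+3\Delta\bigr)+3\Delta
\le2\kappa\Gamma\eps\,w_t+9\kappa\Gamma\Delta
\le\frac{w_t}{16}+\frac{L\Delta}3 .
\]
Since $w_0\le(L+1)n+2\Delta$ and $16^T=k$,
\begin{equation}\label{eq:wT}
w_T\le\frac{w_0}k+\frac{16}{45}L\Delta\le L\Delta=\frac{L^3n}{16^T}.
\end{equation}

\paragraph{Step 5: The optimum remains large.} In $F_T$, give each $i\in A_T$ her own column. Each such bidder has value at least $K^T$, and $\Pr(i\in A_T)\ge2^{-T}K^{-aT}/2$. Since $K^\eps\le2$,
\[
\E\,\OPT(F_T,v)\ge n\cdot2^{-T}K^T\cdot\frac{2^{-T}K^{-aT}}2\ge\frac n{2\cdot8^T}.
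\]
The ratio guarantee gives $\E\,\OPT(F_T,v)\le\alpha w_T$. Together with \eqref{eq:wT}, this proves \eqref{eq:goal}. \qed

\section{Open Problems}

\begin{enumerate}
\item \emph{The exponent.} Does $\ln\alpha^*(n,1)/\sqrt{\ln n}$ converge, and to what?
\item \emph{Revenue alone.} Can the $(\log\log n)^2$ gap between Proposition~\ref{prop:rev} and Corollary~\ref{cor:rev} be closed?
\item \emph{Deterministic mechanisms.} What is the best ratio when every share must be $0$ or $1$?
\item \emph{Mixed populations.} Is a subpolynomial ratio possible when MAX-CPA and target-CPA bidders share a market and their objectives are private?
\end{enumerate}

\end{document}
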